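# Emergence of Dale's Principle Halts Learning in Sign Feedback Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign feedback alignment (sign-FA) trains a network while passing only the signs of its weights to the backward pass. It is usually considered more reliable than feedback alignment (FA) with fixed random feedback. We ask whether sign-FA ever brings a softmax classifier to obey Dale's principle, under which all outgoing weights of a neuron share one sign. In the last hidden layer it does, and learning then stops. We prove: (1) a dichotomy showing that, for two layers and two linearly separable classes, the loss tends to zero if and only if Dale's principle does not emerge, (2) a freezing theorem showing that, from a small random readout, networks of any depth stay at chance forever on high-dimensional tasks with nearly equal class means, including XOR, and (3) an exact limit law for the probability of failure on a separable task that FA always learns.

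## 1 Introduction

Artificial neural networks are widely used as models of learning in the brain, although they violate two basic biological constraints. Backpropagation needs a copy of the forward weights in the backward pass, which is the *weight-transport problem* (Grossberg, 1987). Artificial neurons also excite some targets and inhibit others, contrary to *Dale's principle* (Cornford et al., 2021).

FA addresses the first issue with fixed random feedback (Lillicrap et al., 2016). Sign-FA uses the signs of the forward weights and performs much better on large multi-class benchmarks (Liao et al., 2016; Moskovitz et al., 2018; Xiao et al., 2019). Robertson and Koyejo (2024) found a conservation law shared by both rules. They deduced that the output weights of a suitably initialized scalar-output network never change sign, and interpreted this as the emergence of Dale's principle.

In a scalar-output network, each neuron of the last hidden layer has a single outgoing synapse. With several outputs one can ask whether *different* synapses of the same neuron come to agree in sign, and what this does to learning. Our contributions are:

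1. **A Dichotomy:** For two layers and two separable classes, at every width and initialization, either the loss tends to zero or Dale's principle emerges, and never both.
2. **Freezing at Every Depth:** For any depth, width and number of classes, a small random readout enters the Dale regime in bounded time if the class means are close and the input dimension is large. Every hidden layer then stops permanently, at chance accuracy.
3. **An Exact Limit Law:** On a separable task with margin $\gamma$, width $m$ and small readout scale $\tau$, the failure probability is asymptotically $\exp(-c\,\gamma^2m\log m/\tau)$, with an explicit $c$.

It is easy to see that a neuron obeying Dale's principle receives no softmax error. The difficulty is that the readout keeps following its true gradient, so neurons can enter and leave this state. We must show that training reaches it from a random start, and control the discontinuous flow for all later time.

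Section 2 reviews related work and Section 3 fixes the setting. Section 4 introduces the framework, Section 5 states the results, and Section 6 concludes. Longer proofs are in the appendix.

## 2 Related Work

**Dale's Principle:** Cornford et al. (2021) and Abel and Ullman (2026) impose the principle through the architecture. Ramos-Traslosheros and Ponce (2026) measure sign consistency in trained vision networks. Xiao et al. (2019) note that the principle would simplify the wiring of sign-symmetric feedback. Moskovitz et al. (2018) distinguish it from the persistence of individual signs, and find experimentally that freezing signs hurts sign-FA. We place no constraint on the weights.

**Feedback Alignment Theory:** The closest work is Robertson and Koyejo (2024), whose conservation law extends the balancedness of Du et al. (2018). They prove that two-layer (sign) FA converges with a scalar output, suitable initialization, and orthogonally separable or nearly orthogonal data. The guarantees of Lechner (2020) also concern a single output.

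**Failure Modes:** Fixed feedback can prevent teacher recovery in narrow ReLU networks (Refinetti et al., 2021) and can give suboptimal low-rank factorizations (Garg and Vempala, 2022). Boeshertz et al. (2026) study rank collapse in FA. Reddy et al. (2026) study plateaus of direct FA caused by saturation. We know of no earlier proof that sign-FA fails permanently from a random initialization, or that it fails where fixed feedback succeeds.

**Deep Learning Theory:** Our lower bound on leaky ReLU updates for separable data is the perceptron-style argument of Brutzkus et al. (2018). The slow start of high-dimensional learning without a first-order signal is known from Ben Arous et al. (2021). Backpropagation overcomes it for Boolean XOR (Glasgow, 2024). We show that under sign-FA such a delay can become permanent.

## 3 Preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbf 1$ for the all-ones vector, and $e_y$ for a one-hot label. Logarithms are natural and $(z)_+=\max(z,0)$.

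**Neural Networks:** Let $\phi(z)=\max(z,\alpha z)$ with $0<\alpha\le1$. A network has depth $L\ge2$, hidden width $m$ and $K\ge2$ outputs:
$$h_0=x,\qquad h_i=\phi(W_ih_{i-1})\quad(i<L),\qquad p=\operatorname{softmax}(W_Lh_{L-1}).$$
We call $A=W_L$ the readout. Neuron $j$ of the last hidden layer has incoming weights $w_j$, a row of $W_{L-1}$, and outgoing weights $a_j\in\mathbb R^K$, a column of $A$. The loss is $\mathcal L=-\mathbb E\log p_y$. The expectation is over a finite dataset or a distribution with $\mathbb E\|x\|<\infty$.

**Bio-Plausible Optimization:** Training follows the flow
$$\dot W_i=\mathbb E[\delta_ih_{i-1}^T],\qquad \delta_L=e_y-p,\qquad \delta_i=\phi'(W_ih_{i-1})\circ(B_{i+1}^T\delta_{i+1}).\tag{1}$$
FA keeps each $B_i$ fixed, and sign-FA sets $B_i=\operatorname{sign}(W_i)$. Following Filippov (1988), we allow $\operatorname{sign}(0)\in[-1,1]$, $\phi'(0)\in[\alpha,1]$, and convex combinations of the resulting updates. A *trajectory* is any absolutely continuous solution on $[0,\infty)$. Our results hold for every choice of trajectory. Chain rules are valid for almost every $t$, because an absolutely continuous function has zero derivative almost everywhere on its zero set.

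## 4 Proposed Framework

**Definition 4.1.** Neuron $j$ of the last hidden layer is a *Dale neuron* if the entries of $a_j$ are all positive or all negative. Otherwise it is *mixed*. The *Dale defect* is
$$D=\sum_j\big(\|a_j\|_1-\theta_j\big),\qquad \theta_j=|\mathbf 1^Ta_j|.$$
We say that *Dale's principle emerges* if $D(t)\to0$.

The defect is twice the total weight of the synapses whose sign opposes the net sign of their neuron.

**Lemma 4.2.** *Under sign-FA, $\mathbf 1^Ta_j$ and $\|a_j\|_1-\frac12\|w_j\|^2$ are constant. If every neuron of the last hidden layer is Dale, then $\delta_i=0$ for all $i<L$ and all examples.*

*Proof.* Since $\mathbf 1^T\delta_L=0$, the sum $\mathbf 1^Ta_j$ is constant. Since $\phi'(z)z=\phi(z)$,
$$\langle w_j,\dot w_j\rangle=\langle\operatorname{sign}(a_j),\dot a_j\rangle=\tfrac d{dt}\|a_j\|_1.$$
This is the conservation law of Robertson and Koyejo (2024). Finally, a Dale neuron has feedback vector $\pm\mathbf 1$, which is orthogonal to $\delta_L$. ∎

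For $L=K=2$ the flow simplifies. Label the classes $y=\pm1$ and put
$$u_j=a_{j,+}-a_{j,-},\qquad F=\sum_ju_j\phi(w_j^Tx),\qquad r=\frac1{1+e^{yF}},$$
so that $\mathcal L=\mathbb E\log(1+e^{-yF})$. Running (1) at half speed gives
$$\dot u_j=\mathbb E[ry\,\phi(w_j^Tx)],\qquad \dot w_j=\sigma_jg_j,\qquad g_j=\mathbb E[ry\,\phi'(w_j^Tx)\,x].\tag{2}$$
Here $\sigma_j$ is half the difference of the two feedback weights. Under sign-FA it equals $\operatorname{sign}(u_j)$ if $|u_j|>\theta_j$, equals $0$ if $|u_j|<\theta_j$, and lies between these values at equality. Neuron $j$ is Dale exactly when $|u_j|<\theta_j$. Moreover,
$$\|a_j\|_1=\max(|u_j|,\theta_j),\qquad D=\sum_j(|u_j|-\theta_j)_+,$$
$$-\dot{\mathcal L}=\|\dot u\|^2+\sum_j|\sigma_ju_j|\,\|g_j\|^2.\tag{3}$$
Convex combinations preserve the form (2) unless $u_j=\theta_j=0$. In that case $w_j$ does not affect the loss, so (3) still holds.

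## 5 Theoretical Results

### 5.1 Connecting Dale's Principle to Convergence

In this subsection $L=K=2$ and the data are *separable*: there are a unit vector $w^*$ and $\gamma>0$ with $y\langle w^*,x\rangle\ge\gamma$ almost surely.

**Theorem 5.1 (Dichotomy).** *For every width and initialization, a sign-FA trajectory satisfies exactly one of the following:*

1. *$\mathcal L\to0$ and $D\to\infty$.*
2. *$D\to0$, the weights are bounded, and $\mathcal L$ decreases to a positive limit.*

*Proof.* By (3), the loss decreases to a limit $\mathcal L_\infty$. By Lemma 4.2, a bound on $D$ bounds all the weights and hence bounds the loss away from zero. So $\mathcal L_\infty=0$ implies $D\to\infty$.

Suppose $\mathcal L_\infty>0$ and write $\bar r=\mathbb Er$. We have $\|g_j\|\ge\langle g_j,w^*\rangle\ge\alpha\gamma\bar r$. Therefore
$$-\dot{\mathcal L}\ge\alpha^2\gamma^2\bar r^2D,\qquad\text{so}\qquad\int_0^\infty\bar r^2D\,dt<\infty.\tag{4}$$
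Let $\mathsf H$ be the binary entropy. The identity $r\,yF=\mathsf H(r)-\log(1+e^{-yF})$ and Jensen's inequality give
$$\tfrac d{dt}\tfrac12\|u\|^2=\mathbb E[r\,yF]\le\mathsf H(\bar r)-\mathcal L.\tag{5}$$
Choose $r_0>0$ with $\mathsf H\le\mathcal L_\infty$ on $[0,r_0]$. The right side of (5) is then at most $\bar r^2/r_0^2$. Whenever $\|u\|>1+\sum_j\theta_j$ we have $D>1$, so it is at most $\bar r^2D/r_0^2$, which is integrable. Thus $u$ is bounded, and Lemma 4.2 bounds each $w_j$.

It follows that $\bar r$ is bounded away from zero and that $D$ is Lipschitz in time. By (4), $D$ is integrable, so $D\to0$. ∎

Inequality (4) resembles the alignment dominance of Robertson and Koyejo (2024), with the Dale defect in place of a fixed constant.

**Corollary 5.2.** *Sign-FA drives the loss to zero if, at some time, either of the following holds:*

1. *One neuron satisfies $\|a_j\|_1-\theta_j>\frac12\|w_j\|^2$.*
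2. *All $\theta_j=0$ and $\mathcal L<\log2$.*

*Proof.* In the first case, Lemma 4.2 keeps $D$ away from zero. In the second, $D\to0$ with bounded weights would give $u\to0$ and $\mathcal L_\infty=\log2$. ∎

Subtracting its mean from each $a_j$ sets $\theta_j=0$ and changes no prediction. Scalar-output sign-FA with logistic loss is also the case $\theta=0$ of (2), which explains why the obstruction is invisible there. Fixed feedback has no such obstruction either.

**Proposition 5.3.** *If the two rows of $B_2$ differ, FA satisfies $\frac1t\int_0^t\mathcal L\to0$ from every initialization.*

*Proof.* Now (2) holds with constant $\sigma_j$, and some $\sigma_j\neq0$. Let $R=\int_0^t\bar r$. Integrating (5) and applying Jensen's inequality gives
$$\tfrac12\|u(t)\|^2+\int_0^t\mathcal L\le\tfrac12\|u(0)\|^2+t\,\mathsf H(R/t).$$
Hence $\|u\|=O(t^{1/2})$. Since $\sigma_ju_j-\frac12\|w_j\|^2$ is constant, $\|w_j\|=O(t^{1/4})$. But $\|w_j(t)-w_j(0)\|\ge|\sigma_j|\alpha\gamma R$, so $R/t\to0$. Dividing the display by $t$ finishes the proof. ∎

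### 5.2 Emergence of Dale's Principle During Training

We now return to arbitrary $L$ and $K$.

**Definition 5.4.** A distribution is *$(\gamma,d)$-planted* if $y$ is uniform on the $K$ classes and $x=(z,\xi)\in\mathbb R^k\times\mathbb R^d$, where $\xi\sim N(0,I_d)$ is independent of $(z,y)$, $\mathbb E\|z\|^4\le3k^2$, and $\|\mathbb E[z\mid y]\|\le\gamma$.

XOR, with standard Gaussian $x$ and $y=\operatorname{sign}(z_1z_2)$, is planted with $\gamma=0$. So is every balanced label that is an even function of $k$ standard Gaussian coordinates. Taking $z=\gamma e_y$ with $0<\gamma\le1$ gives a linearly separable example.

*Random initialization at scale $\tau$* means independent centered Gaussian entries, with variance $1/d$ in $W_1$, variance $1/m$ in the other hidden layers, and variance $\tau^2$ in $A$.

**Theorem 5.5 (Freezing).** *Fix $L,m,K,k,\alpha$ and $\eta>0$. There are $c,T>0$ with the following property. Suppose*
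$$0<\tau\le c,\qquad \gamma^2+1/d\le c\tau,$$
*and run sign-FA on a $(\gamma,d)$-planted distribution from random initialization at scale $\tau$. With probability at least $1-\eta$:*

1. *For all $t\ge T$, every neuron of the last hidden layer is Dale, and $W_1,\dots,W_{L-1}$ are constant.*
2. *For all $t\ge0$, the population accuracy is at most $1/K+\tau$.*

*The same holds when training on $n$ independent examples, for every sufficiently large $n$.*

The proof is in Appendix A.1. The initial features say almost nothing about the label, so the readout drives the differences between its rows toward zero. It cannot change their sum. Each $a_j$ therefore approaches a nonzero multiple of $\mathbf 1$ before the hidden layers find the signal. In this state every $a_j$ is closely aligned with its feedback vector, yet no error is transmitted.

### 5.3 The Probability of Failure

Width helps, because a neuron with unusually small $\theta_j$ stays mixed for longer. The next result determines by how much.

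**Theorem 5.6 (Limit Law).** *Let $L=K=2$ and $x=(\gamma y,\xi)$, where $\gamma>0$, $y=\pm1$ is uniform, and $\xi\sim N(0,I_d)$ is independent of $y$. Run sign-FA from random initialization at scale $\tau$. Let $m\to\infty$ with*
$$\tau\le m^{-5},\qquad d\ge\frac{m^4}\tau,\qquad\frac{\gamma^2}\tau\to0,\qquad\frac{\gamma^2m\log m}{\tau}\to\kappa\in[0,\infty].$$
*Then*
$$\mathbb P(D\to0)=1-\mathbb P(\mathcal L\to0)\longrightarrow\exp\Big(-\frac{(1+\alpha)^2}{\sqrt\pi\,\nu^2}\,\kappa\Big),$$
*where $\nu=\frac{1+\alpha^2}2-\frac{(1-\alpha)^2}{2\pi}$ is the variance of $\phi$ under the standard Gaussian.*

*Proof sketch.* A neuron with one of the smallest thresholds, $\theta_j\approx\tau/m$, stays mixed for a time of order $\log m$. The signal it acquires sustains a weight $|u_j|$ of order $\gamma^2\log m$, and it survives if this exceeds $\theta_j$. In the critical window the number of survivors is asymptotically Poisson. A potential that is increasing and nonpositive on every failing trajectory shows that one survivor suffices for convergence. The full proof is in Appendix A.2.

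**Comparisons and Limitations:** Theorem 5.1 gives a necessary and sufficient condition on all separable data and from all initializations. The guarantee of Robertson and Koyejo (2024), stated for exponential loss, is a sufficient condition under orthogonality assumptions. For $\kappa=0$, Theorem 5.6 and Proposition 5.3 reverse the usual ordering of the two rules: with the same data, network and initialization, sign-FA fails with probability tending to one, while Gaussian fixed feedback succeeds almost surely.

Our failure theorems need a small readout and do not cover the default scale $\tau=m^{-1/2}$. The polynomial conditions in Theorem 5.6 are not optimized. The dichotomy and limit law are proved only for two layers and two classes. Lemma 4.2 uses feedback entries of equal magnitude, so it does not apply to variants with random magnitudes. All results concern flows, and we report no experiments.

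## 6 Conclusion and Future Work

Sign-FA can produce Dale's principle without any constraint on the weights, and under a softmax output this cuts off the error signal. For two layers and two separable classes it is the only way training can fail, and centering the readout once the loss is below $\log 2$ guarantees convergence. With three or more classes, two rows of a centered readout can still acquire the same sign pattern. Whether this can permanently hide the distinction between those classes is a natural next question.

## A Omitted Proofs

### A.1 Proof of Theorem 5.5

Constants depend only on $L,m,K,k,\alpha,\eta$. Split $W_1=(V,\Xi)$ into the blocks acting on $z$ and $\xi$. Put
$$\mathcal W=(\Xi,W_2,\dots,W_{L-1}),\qquad A_\perp=(I-\mathbf 1\mathbf 1^T/K)A,\qquad\bar\gamma=\gamma+d^{-1/2}.$$
The hypotheses give $\bar\gamma^2\le2c\tau$ and $d\ge c^{-2}$.

**Initialization:** There is $M\ge1$ such that, for all small $c$, the following hold at time zero with probability at least $1-\eta/2$. The singular values of the matrices in $\mathcal W$ lie in $[1/M,M]$, and
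$$\|V\|\le M/\sqrt d,\qquad\|A\|\le M\tau,\qquad\min_j\theta_j/K\ge\tau/M.$$
Since $\mathbf 1^Ta_j$ is conserved, every neuron is Dale whenever $\|A_\perp\|<\tau/M$.

Let $\mathcal R$ be the region where $\|V\|\le1$, $\|A_\perp\|\le1$ and $\|\mathcal W-\mathcal W(0)\|\le1/(2M)$. The first pre-activation is $\chi=Vz+\zeta$, where $\zeta=\Xi\xi$ is Gaussian and independent of $(z,y)$. On $\mathcal R$ the covariance of $\zeta$ is bounded above and below. Each map $\chi\mapsto h_i$ is a uniformly bi-Lipschitz bijection of $\mathbb R^m$ fixing the origin. In particular, all pre-activations are almost surely nonzero.

**Gaussian Smoothing:** Suppose $G$ is measurable and $\|G(\chi,y)\|\le C(1+\|\chi\|)$. Differentiating the Gaussian density shows that the first two derivatives of $b\mapsto\mathbb E_\zeta G(b+\zeta,y)$ are $O(1+\|b\|)$. Taylor expansion at $b=0$ and the moment assumptions on $z$ give
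$$\mathbb E\,G(\chi,y)=\mathbb E\,G(\zeta,y)+O(\gamma\|V\|+\|V\|^2),\qquad \mathbb E[G(\chi,y)\otimes z]=O(\gamma+\|V\|).\tag{6}$$
In $\mathbb E\,G(\zeta,y)$, the label is independent of $\zeta$.

**Bounds on the Updates:** Fix weights in $\mathcal R$ and admissible feedback matrices. Then $\delta_i=J_i(\chi)(e_y-p(\chi))$ with $J_i$ bounded. The second part of (6) gives
$$\|\dot V\|\le C(\gamma+\|V\|).\tag{7}$$
Conditioning on $(\zeta,z,y)$ gives
$$\dot\Xi=\big(\mathbb E[\delta_1\chi^T]-\dot VV^T\big)(\Xi\Xi^T)^{-1}\Xi.$$
Apply the first part of (6) to $\delta_1\chi^T$ and to $\delta_ih_{i-1}^T$ for $1<i<L$. In the leading term, independence lets us replace $e_y$ by $\mathbf 1/K$. Since $\|p-\mathbf 1/K\|\le\|A_\perp h_{L-1}\|$, we obtain
$$\|\dot{\mathcal W}\|\le C(\|A_\perp\|+\gamma+\|V\|).\tag{8}$$
Both bounds are preserved by convex combinations.

For the readout, write $h=h_{L-1}(\zeta)$. The same argument gives
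$$\dot A_\perp=-\mathbb E\big[(\operatorname{softmax}(A_\perp h)-\mathbf 1/K)h^T\big]+O(\gamma^2+\|V\|^2).$$
By convexity of log-sum-exp, $\langle\operatorname{softmax}(f)-\mathbf 1/K,f\rangle$ is nonnegative. It is at least $e^{-2}\|f\|^2/K$ when $f\perp\mathbf 1$ and $\|f\|\le1$. The density of $h$ is bounded below on the unit ball. Integrating over that ball gives a constant $\lambda>0$ with
$$\tfrac d{dt}\|A_\perp\|\le-\lambda\|A_\perp\|+C(\gamma^2+\|V\|^2).\tag{9}$$

**Entering the Dale Regime:** Set $T=\lambda^{-1}\log(4M^2)$. Up to time $T$ or the first exit from $\mathcal R$, Grönwall's inequality and (7)–(9) give
$$\|V\|\le C'\bar\gamma,\qquad\|A_\perp\|\le M\tau e^{-\lambda t}+C'\bar\gamma^2,\qquad\|\mathcal W-\mathcal W(0)\|\le C'(\tau+\bar\gamma).\tag{10}$$
For small $c$ these bounds exclude an exit, and $C'\bar\gamma^2\le\tau/(4M)$. Thus $\|A_\perp(T)\|\le\tau/(2M)$.

**Staying There:** After $T$, as long as $\|A_\perp\|<\tau/M$, Lemma 4.2 keeps $V$ and $\mathcal W$ constant. Then (9) keeps (10) valid, so $\|A_\perp\|\le\tau/(2M)$. By continuity this persists forever, which proves part 1.

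At any time the prediction is a function of $\chi$. Apply (6) to the indicator that it equals $y$. The accuracy is $1/K+O(\bar\gamma^2)$, which is at most $1/K+\tau$ for small $c$. This proves part 2.

**Finite Samples:** Fix $d$ and the distribution, and let the weights and feedback matrices range over a compact set containing every possible $\mathcal R$. Split each per-example update according to the pattern of signs ($-$, $0$ or $+$) of the pre-activations. The pattern indicators form semialgebraic families, hence VC classes. On a pattern without zeros, the update is continuous in the parameters with envelope $C(1+\|x\|)$. On a pattern with a zero, we bound it by this envelope, and the pattern has probability zero on $\mathcal R$.

Finite sums and products of Glivenko–Cantelli classes are Glivenko–Cantelli when they have an integrable envelope (van der Vaart and Wellner, 2000). So for large $n$, with probability at least $1-\eta/2$, the empirical updates are within $\bar\gamma^2$ of the population updates throughout $\mathcal R$. Adding this error to (7)–(9) changes only the constant in (10). Lemma 4.2 holds for any dataset, so the rest of the proof is unchanged. ∎

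### A.2 Proof of Theorem 5.6

"With high probability" refers to events of the initialization whose probability tends to one. The notation $\tilde O$ hides powers of $\log m$, and a bar denotes an average over neurons.

Write $w_j=(v_j,\omega_j)\in\mathbb R\times\mathbb R^d$, $\phi_j=\phi(w_j^Tx)$ and $M_j=\max(|u_j|,\theta_j)$. With high probability, $\|w_j(0)\|=1+o(1)$ uniformly in $j$, and
$$S:=\sum_jM_j(0)=O(m\tau).$$
By Lemma 4.2, no $w_j$ ever vanishes.

**Exact Identities:** Put
$$\gamma_0=(1+\alpha)\gamma/4,\qquad q_j=\gamma_0v_j,\qquad\psi=\tfrac12\tanh(F/2),\qquad\Delta=\log2-\mathcal L.$$
We have $ry=y/2-\psi$ and $\phi(z)=\frac{1+\alpha}2z+\frac{1-\alpha}2|z|$. The law of $(x,y)$ is invariant under negation. Hence
$$\dot u_j=q_j-\mathbb E[\psi\phi_j],\qquad g_j=(\gamma_0,0)-\mathbb E[\psi\,\phi'(w_j^Tx)\,x].\tag{11}$$
Since $|\psi|\le|F|/4$ and $\gamma\le4\gamma_0$, the first coordinate $g_{j0}$ of $g_j$ and the noise weights satisfy
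$$|g_{j0}-\gamma_0|\le\gamma_0\,\mathbb E|F|,\qquad\|\dot\omega_j\|\le(\mathbb EF^2)^{1/2}.\tag{12}$$
The same symmetry gives
$$\Delta=\langle u,q\rangle-\mathbb E\log\cosh(F/2).\tag{13}$$
Now $\frac12F\psi\le\log\cosh(F/2)\le F\psi$, and (11) gives $\mathbb E[F\psi]=\langle u,q\rangle-\langle u,\dot u\rangle$. Therefore
$$\langle u,\dot u\rangle\le\Delta\le\tfrac12\langle u,q\rangle+\tfrac12\langle u,\dot u\rangle.\tag{14}$$

**Rescaling:** Let $\lambda=\nu/4$ and $\tau_0=\sqrt2\tau$, and set
$$s=\lambda t,\qquad U=\frac u{\tau_0},\qquad\Theta=\frac\theta{\tau_0},\qquad Q=\frac q{\lambda\tau_0},\qquad\varepsilon=\frac{\gamma_0^2}{\lambda^2\tau_0}.$$
Primes on $U$ and $Q$ denote derivatives in $s$. The $U_j(0)$ are standard Gaussians, the $\Theta_j$ are absolute values of standard Gaussians, and all are independent. We have $\varepsilon\to0$ and
$$\varepsilon m\log m\to\kappa_0:=\frac{(1+\alpha)^2}{\sqrt2\,\nu^2}\,\kappa.$$
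By Theorem 5.1, it suffices to prove that $\mathbb P(D\to0)\to\exp(-\sqrt{2/\pi}\,\kappa_0)$.

Let $N_j(s)=\int_0^s|\sigma_j|$ and $s_*=\min(1/\varepsilon,\ m\log^2m)$.

**Lemma A.1.** *With high probability the following hold for all $j$ and all $s\le s_*$. They also hold for $s>s_*$ if every neuron is Dale throughout $(s_*,s)$.*
$$|Q_j(s)|\le\varepsilon N_j(s)+m^{-3/2},\tag{15}$$
$$\Big|U_j(s)-e^{-s}U_j(0)-\varepsilon\int_0^s(1-e^{b-s})\sigma_j(b)\,db\Big|\le e^{-s}|\bar U(0)|+\varepsilon\bar N(s)+m^{-3/2}.\tag{16}$$

*Proof.* With high probability $\|U(0)\|_\infty\le\log m$ and
$$|Q_j(0)|=\sqrt{\varepsilon/\tau_0}\,|v_j(0)|=\tilde O(m^{-2}).$$
With high probability the matrix with rows $\omega_j(0)$ has singular values $1+O(\sqrt{m/d})$. Its polar decomposition gives orthonormal vectors $o_j$ with $\|\omega_j(0)-o_j\|=O(m^{-4})$.

Consider times up to which $\|U\|_\infty\le3\log m$. Then $\|u\|_1=\tilde O(m\tau)$, and Lemma 4.2 gives $\|w_j\|=1+o(1)$. So $(\mathbb EF^4)^{1/4}=\tilde O(m\tau)=\tilde O(m^{-4})$. By (12),
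$$Q_j'=\varepsilon\sigma_j\big(1+\tilde O(m^{-4})\big),\qquad\|\dot\omega_j\|=\tilde O(m^{-4}).$$
The hidden weights move only before $s_*$. Thus
$$Q_j(s)=\varepsilon\int_0^s\sigma_j+\tilde O(m^{-2}),\qquad\|\omega_j-o_j\|=\tilde O(m^{-3}).\tag{17}$$
This proves (15) and gives $\gamma|v_j|=O(\tau)$.

Comparing $\phi_j$ with $\phi(o_j^T\xi)$ in $L^2$ yields
$$\mathbb E[\phi_j\phi_l]=\nu(1_{j=l}+\beta)+\tilde O(m^{-3}),\qquad\beta=\frac{(1-\alpha)^2}{2\pi\nu}.$$
Since $\psi=F/4+O(|F|^3)$, equation (11) becomes, entrywise,
$$U'=Q-(I+\beta\mathbf 1\mathbf 1^T)U+\tilde O(m^{-2}).$$
For any $f\in\mathbb R^m$,
$$e^{-s(I+\beta\mathbf 1\mathbf 1^T)}f=e^{-s}\big(f-(1-e^{-\beta ms})\bar f\,\mathbf 1\big).$$
Variation of constants and (17) now give (16). Finally, (16) implies $\|U\|_\infty\le2\log m+3$, so the level $3\log m$ is never reached. ∎

**Time Spent Mixed:** With high probability $\bar U(0)=o(1)$. Put $Y_j=|U_j(0)|+1$ and $\rho(s)=4\varepsilon s+2m^{-3/2}$. For $s\le s_*$, (16) gives
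$$|U_j(s)|\le e^{-s}Y_j+\rho(s)/2.\tag{18}$$
A mixed neuron has $|U_j|\ge\Theta_j$. Hence
$$N_j(s)\le\big(\log(2Y_j/\Theta_j)\big)_++s\,1\{\Theta_j\le\rho(s)\}.\tag{19}$$
Fix $\iota\in(0,1/10)$. The first term has finite mean, and $\mathbb P(\Theta_j\le5\iota)<5\iota$. By the law of large numbers, there is an absolute constant $C_0$ such that, with high probability,
$$\bar N(s)\le C_0+5\iota s\qquad\text{for all }s\le\min(s_*,\iota/\varepsilon).\tag{20}$$

**Lower Bound on Failure:** Suppose $\kappa_0<\infty$. Set $s_1=(1+\iota)\log m$, which lies in the range of (20), and $\kappa_1=(1+\iota)(1+5\iota)\kappa_0$. If $s\ge s_1$ and every neuron is Dale throughout $(s_1,s)$, then (16) and (20) give
$$|U_j(s)|\le e^{-s_1}Y_j+\varepsilon s_1+\varepsilon(C_0+5\iota s_1)+m^{-3/2}\le\frac{\kappa_1+o(1)}m,$$
uniformly in $j$ and $s$. On the event $m\min_j\Theta_j>\kappa_1+\iota$, continuity shows that all neurons are Dale for every $s\ge s_1$. The probability of this event tends to $\exp(-\sqrt{2/\pi}\,(\kappa_1+\iota))$. Letting $\iota\to0$ gives
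$$\liminf\mathbb P(D\to0)\ge\exp(-\sqrt{2/\pi}\,\kappa_0).$$

This settles $\kappa_0=0$. From now on assume $\kappa_0\in(0,\infty]$. Then $1/\varepsilon=O(m\log m)$. For large $m$ it follows that $s_*=1/\varepsilon$, $m^{-3/2}\le\varepsilon$ and $S\le\gamma_0$.

**Lemma A.2.** *With high probability, on every trajectory with $D\to0$, the potential $\Psi=\Delta-\frac12\sum_j\theta_j|q_j|$ satisfies*
$$\Psi\le0\ \text{ for all }t,\qquad\dot\Psi\ge\tfrac14\gamma_0^2\sum_j|\sigma_ju_j|\ \text{ for a.e. }t.$$

*Proof.* We have $M_j\to\theta_j\le M_j(0)$, so Lemma 4.2 gives $\lim\|w_j\|\le\|w_j(0)\|\le2$. By (13),
$$\Delta(\infty)\le2\gamma_0S,\qquad\Delta(0)\ge-2\gamma_0S-S^2/2\ge-3\gamma_0S.$$
Since $\Delta$ is nondecreasing, its total increase is at most $5\gamma_0S$.

As long as $\sum_jM_j\le1/24$, we have $\|w_j\|\le3$ and $\mathbb E|F|\le1/8$. Then (12) gives $g_{j0}\ge7\gamma_0/8$. Using $\dot M_j=\langle w_j,\dot w_j\rangle$, the identity $|\sigma_j|M_j=|\sigma_ju_j|$, and (3), we get
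$$\frac d{dt}\frac12\sum_jM_j^2\le3\sum_j|\sigma_ju_j|\,\|g_j\|\le\frac4{\gamma_0}\dot\Delta.$$
Thus $\sum_jM_j^2\le S^2+40S$, and $\sum_jM_j=O(m\sqrt\tau)=o(1)$. The level $1/24$ is never reached, so $g_{j0}\ge7\gamma_0/8$ for all time.

Now $|\dot q_j|=\gamma_0|\sigma_j|g_{j0}$ and $\theta_j|\sigma_j|\le|\sigma_ju_j|$. By (3),
$$\dot\Psi\ge\sum_j|\sigma_ju_j|\,g_{j0}\,(g_{j0}-\gamma_0/2)\ge\tfrac14\gamma_0^2\sum_j|\sigma_ju_j|.$$
Also by (3), $\dot u\to0$ along some sequence of times tending to infinity. The weights are bounded, so along this sequence (14) gives
$$\Psi\le\tfrac12D\,\|q\|_\infty+\tfrac12\langle u,\dot u\rangle\to0.$$
Since $\Psi$ is nondecreasing, it is never positive. ∎

**Upper Bound on Failure:** Let $\Lambda=\log(1/\varepsilon)$ and $s_2=\iota/\varepsilon$. Call neuron $j$ a *survivor* if
$$|U_j(0)|\ge\iota\qquad\text{and}\qquad\Theta_j\le(1-6\iota)\varepsilon\Lambda.$$
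The number $X$ of survivors is binomial, with
$$\mathbb EX=(1+o(1))\,\mathbb P(|U_1(0)|\ge\iota)\,(1-6\iota)\sqrt{2/\pi}\;m\varepsilon\Lambda.\tag{21}$$

Take a survivor with $U_j(0)>0$. The other sign is symmetric. For $s\le s_2$, as long as $U_j$ has stayed above $\Theta_j$, we have $\sigma_j=1$. So (16) and (20) give
$$U_j(s)\ge\tfrac\iota2e^{-s}+(1-5\iota)\varepsilon s-(C_0+2)\varepsilon.$$
For large $m$ the right side exceeds $(1-6\iota)\varepsilon\Lambda$. This follows from the first term when $s\le\Lambda-\sqrt\Lambda$, and from the second term otherwise. Hence every survivor has $|\sigma_j|=1$ up to time $s_2$, and $|U_j|\ge\iota/5$ on $[s_2/2,s_2]$.

Suppose now that $D\to0$, and put $\hat\Psi=\Psi/(\lambda\tau_0^2)$. Lemma A.2 gives $d\hat\Psi/ds\ge\frac\varepsilon4\sum_j|\sigma_jU_j|$. Since $\Lambda+1\le s_2/2$ for large $m$,
$$0\ge\hat\Psi(s_2)\ge\hat\Psi(\Lambda+1)+\iota^2X/40.\tag{22}$$

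We bound the two parts of $\hat\Psi(\Lambda+1)$. Monotonicity of $\Delta$, the first inequality in (14), and (18) give, with high probability,
$$\frac{\Delta(\Lambda+1)}{\lambda\tau_0^2}\ge\int_\Lambda^{\Lambda+1}\langle U,U'\rangle\,ds\ge-\tfrac12\|U(\Lambda)\|^2\ge-Cm\varepsilon^2\Lambda^2\ge-m\varepsilon.$$
By (19),
$$\Theta_jN_j(\Lambda+1)\le2Y_j+(\Lambda+1)\rho(\Lambda+1)\le2Y_j+1.$$
So (15) gives, with high probability,
$$\sum_j\Theta_j|Q_j(\Lambda+1)|\le\varepsilon\sum_j(2Y_j+1+\Theta_j)\le Cm\varepsilon.$$
Substituting into (22), we find that outside an event of vanishing probability,
$$D\to0\quad\Longrightarrow\quad X\le C\iota^{-2}m\varepsilon.$$

If $\kappa_0<\infty$, then $m\varepsilon\to0$ and $\Lambda\sim\log m$, so failure forces $X=0$. By (21),
$$\limsup\mathbb P(D\to0)\le\exp\Big(-\mathbb P(|U_1(0)|\ge\iota)\,(1-6\iota)\sqrt{2/\pi}\,\kappa_0\Big).$$
Letting $\iota\to0$ matches the lower bound.

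If $\kappa_0=\infty$, then $m\varepsilon\Lambda\to\infty$, because $\varepsilon\log(1/\varepsilon)$ is increasing near zero. Hence $X\ge\mathbb EX/2$ with high probability. By (21), $\mathbb EX/(m\varepsilon)\to\infty$, so $\mathbb P(D\to0)\to0$. ∎
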